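# A Note on the Growth Factor of Decomposition Methods for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Lin, and Lin showed that a two-variable step for support vector regression gains nothing from the partner variables when the KKT violation is at most 2ε. The violation is not monotone, so this result covers one iteration at a time. We study the factor by which the violation can grow when maximal violating pairs are selected. Let ρ bound the ratio of the largest to the smallest distance between the l data in feature space, and let r be the rank of the kernel matrix.

For every ρ ≥ 20 we construct problems, with large C, in which the violation grows by a factor $\Omega(\rho N^{1/4})$ in N iterations, and others in which it grows by $\Omega(\rho 2^{r/4})$. In both, the partner variables then improve a step. We prove the upper bounds $O(\rho N^{1/4})$ and $\rho2^{O(r)}$ for runs in which no variable moves back toward a bound it has occupied. The growth in our examples is of this kind. For arbitrary runs we prove the weaker bounds $O(\rho N^{1/3})$ and $\rho 2^{2^{O(l)}}$. For Southwell's relaxation on positive semidefinite matrices with unit diagonal, the same arguments give worst-case residual growth $\Theta(N^{1/4})$ and $2^{\Theta(r)}$, with no condition on the run.

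## 1 Introduction

Let $x_1,\dots,x_l$ be inputs with real targets $z_1,\dots,z_l$, and let $Q_{ij}=\phi(x_i)^T\phi(x_j)$ be a kernel matrix. For parameters $C,\epsilon>0$, the dual problem of support vector regression (SVR) is

$$
\begin{aligned}
\min\quad&\tfrac12(\alpha-\alpha^*)^TQ(\alpha-\alpha^*)+\epsilon\sum_i(\alpha_i+\alpha_i^*)+\sum_i z_i(\alpha_i-\alpha_i^*)\\
&\sum_i(\alpha_i-\alpha_i^*)=0,\qquad 0\le\alpha_i,\alpha_i^*\le C .
\end{aligned}\tag{1.1}
$$

We call $\alpha_i$ and $\alpha_i^*$ partners. A decomposition method repeatedly selects a few variables and minimizes over them. The *base approach* uses only the selected variables, while the *pair approach* adds their partners. An iteration of the base approach is a *jump* if adding the partners would give a lower objective value.

Liao, Lin, and Lin (2002) proved two results on jumps. For working sets of size two, an iteration whose Karush-Kuhn-Tucker (KKT) violation is at most 2ε is not a jump. For any size, under convergence and nondegeneracy assumptions, jumps stop after some unspecified iteration. The first result is explicit but concerns one iteration. The second is permanent but gives no test. To combine them we must know how far a small violation can grow again. By analogy with Gaussian elimination (Wilkinson 1961), we call the ratio of a later violation to an earlier one the *growth factor*.

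The later analyses that we know of concern other quantities. Chen, Fan, and Lin (2006) prove asymptotic linear convergence, and List and Simon (2009) bound the error in the objective. Nutini, Laradji, and Schmidt (2022) bound the time that block coordinate descent needs to identify active bounds, using strong convexity and a nondegeneracy margin. Safe screening controls the gradient through a duality gap (Ndiaye et al. 2017; Gladin and Ibodova 2026). From a violation V, that argument bounds later changes of the gradient by a multiple of $\sqrt{lCV}$, which grows with C and is not proportional to V.

After the notation in Section 2, we prove in Section 3 the upper bounds stated in the abstract. They concern working sets of size two and data that are distinct in feature space. They do not involve C, the targets, or the condition number of Q. In particular, there is a number $c(l,\rho)>0$ such that no jump ever follows a violation below $c(l,\rho)\epsilon$.

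Section 4 gives examples for every even working set size, with the linear or the RBF kernel. They show that $c(l,\rho)$ must be exponentially small in l. They also show that a violation of order $\epsilon/(\rho N^{1/4})$ can be followed by a jump N iterations later. Section 5 discusses what remains open.

Two ideas come from the theory of matching pursuit. The potential in Theorem 3.3 adapts an argument of DeVore and Temlyakov (1996). Prescribing a greedy run that takes a new element at every step, as in Lemma 4.8, is the method of Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023). Those papers study the decay of the approximation error. We have not found the growth factor determined there or elsewhere in the literature.

## 2 Working Set Selection

From now on α denotes the vector of all 2l variables, with $\alpha_{i+l}=\alpha_i^*$. For $i\le l$ put $y_i=1$, $y_{i+l}=-1$, and $\psi_i=\psi_{i+l}=\phi(x_i)$. The objective f of (1.1) is $\frac12\|w\|^2$ plus a linear function, where $w=\sum_i y_i\alpha_i\psi_i$. All vectors w lie in a space of dimension $r=\operatorname{rank}Q$. Define $h_i=-y_i\nabla f(\alpha)_i$, so that

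$$h_i=-\psi_i^Tw-z_i-\epsilon,\qquad h_{i+l}=h_i+2\epsilon\qquad(i\le l).\tag{2.1}$$

An index i is an *up candidate* if the bounds allow $y_i\alpha_i$ to increase, and a *low candidate* if they allow it to decrease. The violation is

$$V(\alpha)=\max_{i\text{ up}}h_i-\min_{j\text{ low}}h_j .$$

For an even size q, the selection rule matches the up candidates, in decreasing order of h, with the low candidates, in increasing order. Of the first q/2 matches (i,j), it keeps those with $h_i>h_j$ (Joachims 1998; Keerthi et al. 2001). The base approach minimizes f exactly over these variables.

We start at $\alpha^0=0$ and continue while the violation is positive. Iteration s takes $\alpha^s$ to $\alpha^{s+1}$, and $V_s,f_s,w_s$ denote values at $\alpha^s$. We use two known facts.

**Theorem 2.1** *Let q = 2.*

*(a) (Lin 2001, Theorem 4.1.) Two partners are never both positive. Hence the two selected variables belong to different data.*

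*(b) (Liao, Lin, and Lin 2002, Theorem 3.2.) If $V_s\le2\epsilon$, then iteration s is not a jump.*

Until the end of Section 3, let q = 2 and assume

$$1\le\|\phi(x_i)-\phi(x_j)\|\le\rho\qquad(i\ne j).\tag{2.2}$$

Only the ratio of these distances matters, since multiplying Q by a constant and dividing α and C by it leaves h unchanged.

Iteration s moves by an amount $t_s>0$ along $y_ie_i-y_je_j$, where $h_i-h_j=V_s$. Put $d_s=w_{s+1}-w_s=t_s(\psi_i-\psi_j)$. The step does not pass the minimizer of f on this line, so $t_s\|\psi_i-\psi_j\|^2\le V_s$. Therefore

$$t_s\le\|d_s\|\le V_s,\qquad \|d_s\|\le\rho t_s,\qquad\|d_s\|^2\le t_sV_s,\tag{2.3}$$

$$f_s-f_{s+1}=t_sV_s-\tfrac12\|d_s\|^2\ge\tfrac12t_sV_s.\tag{2.4}$$

The only possible new up candidate is j, and the only possible new low candidate is i. Adding these candidates at $\alpha^s$ would not change $V_s$. By (2.1), then,

$$V_{s+1}\le V_s+\rho\|d_s\|.\tag{2.5}$$

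Finally, let P be a feasible direction at α. The numbers $y_iP_i$ sum to zero. The positive ones belong to up candidates and the negative ones to low candidates, so

$$-\nabla f(\alpha)^TP\le\tfrac12V(\alpha)\|P\|_1.\tag{2.6}$$

With $P=\alpha^n-\alpha^m$ and $m<n$, this gives

$$f_m-f_n+\tfrac12\|w_n-w_m\|^2=-\nabla f(\alpha^m)^TP\le V_m\sum_{m\le s<n}t_s.\tag{2.7}$$

## 3 Growth of the Violation

Fix $k<n$ and put $N=n-k$. We say that iterations $k,\dots,n-1$ have *no return* if, whenever $k\le m\le s<n$, the direction of iteration s is feasible at $\alpha^m$. In other words, no variable moves toward a bound that it has occupied since iteration k. This holds if the selected variables stay strictly between their bounds throughout. It also holds if each variable moves monotonically.

We first bound the growth in terms of N, and for this we may assume $V_n>2V_k$. Let $A=\sum t_s$ and $S=\sum t_sV_s$, both over $k\le s<n$. Then $S\le2V_kA$ by (2.4) and (2.7), and $A^2\le N\sum t_s^2\le NS$ by (2.3). Hence

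$$A\le2NV_k,\qquad S\le4NV_k^2.\tag{3.1}$$

**Lemma 3.2** *Suppose $V_n>2V_k$, and put $\theta=V_n/(4\rho)$. There are indices $k\le k_1<k_2\le n$ such that*

$$V_s\ge\theta\ \text{ for }k_1\le s<k_2,\qquad\sum_{k_1\le s<k_2}t_sV_s\ge\theta^2,\tag{3.2}$$

*and $t_s<\theta$ for $k\le s<k_1$.*

**Proof.** Let m be the last index in $[k,n)$ with $V_m\le V_n/2$. If $\|d_m\|\ge\theta$, the single iteration m satisfies (3.2), by (2.3). Otherwise (2.5) gives $V_{m+1}<3V_n/4$, and so

$$V_n/4<V_n-V_{m+1}\le\rho^2\sum_{m<s<n}t_s .$$

These iterations have $V_s>V_n/2$, so they satisfy (3.2).

Now choose an interval satisfying (3.2) with the least $k_1$. An earlier iteration with $t_s\ge\theta$ would satisfy (3.2) by itself, because $V_s\ge t_s$. ∎

**Theorem 3.3** *For q = 2 and data satisfying (2.2), $V_n\le12\rho N^{1/3}V_k$.*

**Proof.** Take $\theta,k_1,k_2$ from Lemma 3.2. For $k\le s\le k_1$ define

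$$E_s=f_s-f_{k_2},\qquad A_s=\sum_{s\le m<k_2}t_m,\qquad\Psi_s=\frac{E_s^2}{A_s+\theta}.$$

Let $s<k_1$ and $x=t_s/A_s\le1$. By (2.7), $V_s\ge E_s/A_s$, so (2.4) gives $E_{s+1}\le(1-x/2)E_s$. Since $t_s<\theta$, we also have $A_{s+1}+\theta\ge(A_s+\theta)/(1+x)$. As $(1-x/2)^2(1+x)\le1$, it follows that $\Psi_{s+1}\le\Psi_s$.

By (2.4) and (3.2), $E_{k_1}\ge\frac12\theta\max(\theta,A_{k_1})$. Therefore

$$\theta^3/8\le\Psi_{k_1}\le\Psi_k\le V_k^2A_k\le2NV_k^3 .$$

The claim follows from $V_n=4\rho\theta$. ∎

Without returns the exponent is smaller. The proof uses the fact that a weighted sum of the steps $d_s$ has nonnegative squared length.

**Theorem 3.4** *If, in addition, iterations $k,\dots,n-1$ have no return, then $V_n\le12\rho N^{1/4}V_k$.*

**Proof.** For $k\le m\le s<n$, apply (2.6) at $\alpha^m$ to $P=\alpha^{s+1}-\alpha^s$. The left side equals $t_sV_s+d_s^T(w_s-w_m)$, so

$$d_s^T(w_s-w_m)\le t_s(V_m-V_s).\tag{3.3}$$

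Take $\theta,k_1,k_2$ from Lemma 3.2 and put $\Lambda=\theta/2$. For $k\le s<k_2$ define

$$c_s=\min\{\Lambda,V_{s+1},\dots,V_{k_2-1}\},\qquad\gamma_s=c_s-c_{s-1}\ge0,$$

with $c_{k-1}=0$. The $\gamma_s$ sum to Λ. For $s>k$ we have $c_{s-1}=\min(c_s,V_s)$. Thus $c_s-V_s\le\gamma_s$ for every s, and if $s>k$ and $\gamma_s>0$, then $V_s=c_{s-1}$.

It follows that $2\gamma_sV_s\le c_s^2-c_{s-1}^2$ for $s>k$. Also $2\gamma_kV_k\le c_k^2+V_k^2$. Summing,

$$2\sum_{m=k}^s\gamma_mV_m\le V_k^2+c_s^2.\tag{3.4}$$

Summation by parts gives $\sum_{k\le m<s}c_md_m=\sum_{m=k}^s\gamma_m(w_s-w_m)$. With all sums over s taken on $[k,k_2)$, inequalities (2.3), (3.3), and (3.4) yield

$$
\begin{aligned}
0\le\Big\|\sum_sc_sd_s\Big\|^2
&=\sum_sc_s^2\|d_s\|^2+2\sum_sc_s\sum_{m=k}^s\gamma_md_s^T(w_s-w_m)\\
&\le\sum_st_sc_s\,(V_k^2+c_s^2-c_sV_s)\\
&=V_k^2\sum_st_sV_s+\sum_st_s(V_k^2+c_s^2)(c_s-V_s).
\end{aligned}
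$$

Consider the last sum. A positive term has $t_s\le V_s<c_s\le\Lambda$ and $c_s-V_s\le\gamma_s$. So the positive terms total at most $\Lambda^2(V_k^2+\Lambda^2)$. For $k_1\le s<k_2$ we have $c_s=\Lambda\le V_s/2$, so by (3.2) these terms total at most $-2\Lambda^2(V_k^2+\Lambda^2)$.

With (3.1) we obtain $\Lambda^4\le4NV_k^4$. Hence $V_n=8\rho\Lambda\le8\sqrt2\,\rho N^{1/4}V_k$. ∎

Next we bound the growth independently of N. The following lemma shows that repeated lasting increases of the violation use up dimensions of the feature space.

**Lemma 3.5** *Let $m_0<\dots<m_J$ and $v_j=V_{m_j}>0$. Assume $v_{j+1}\ge5v_j$, and $V_s\ge v_j$ for $m_j\le s\le m_J$. Assume also that $P_j=\alpha^{m_J}-\alpha^{m_j}$ is a feasible direction at $\alpha^{m_i}$ whenever $i<j<J$. Then $J\le5r+1$.*

**Proof.** For $j<J$ put $E_j=f_{m_j}-f_{m_J}$ and $W_j=w_{m_J}-w_{m_j}$. The $E_j$ are positive and decreasing. By (2.4), $\frac12\|P_j\|_1\le2E_j/v_j$. For $i\le j<J$, the identity in (2.7) and inequality (2.6) give

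$$E_j-\tfrac12\|W_j\|^2+W_i^TW_j=-\nabla f(\alpha^{m_i})^TP_j\le2\cdot5^{i-j}E_j.\tag{3.5}$$

Taking $i=j$ shows that $\|W_j\|^2\le2E_j$. We split the indices $j<J$ into two classes.

If $\|W_j\|^2\le E_j$, then (3.5) gives $W_i^TW_j<0$ for all $i<j$. A space of dimension r contains at most $r+1$ vectors with pairwise negative inner products. So this class has at most $r+1$ members.

Suppose that p indices have $\|W_j\|^2>E_j$, and let G be the Gram matrix of the corresponding unit vectors. For two such indices $i<j$, (3.5) gives

$$W_i^TW_j\le2\cdot5^{i-j}E_j\le2\cdot5^{i-j}\|W_i\|\|W_j\|.$$

The positive entries in each row of G, including the diagonal, therefore sum to at most 2. The sum of all entries of G is nonnegative, so $\operatorname{tr}G^2\le\sum|G_{ij}|\le4p$. The standard inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\operatorname{tr}G^2$ now gives $p\le4r$. ∎

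**Theorem 3.6** *For q = 2 and data satisfying (2.2),*

$$V_n\le\rho\,20^{(5r+2)5^l}\,V_k .$$

*If iterations $k,\dots,n-1$ have no return, then $V_n\le\rho\,20^{5r+2}V_k$.*

**Proof.** Assume $V_n>0$. Starting at n, go back repeatedly to the last earlier index, not below k, whose violation is at most one fifth of the current one. Stop when there is none. This gives indices $m_0<\dots<m_J=n$. Put $v_j=V_{m_j}$ and $R_j=v_{j+1}/(5v_j)\ge1$. By construction,

$$v_0<5V_k,\qquad V_s>R_jv_j\quad(m_j<s\le n).\tag{3.6}$$

We claim that $\prod_{j<J}R_j\le4^J\rho$. Put $\tau_j=t_{m_j}/v_j\le1$. Suppose $R_j\ge4$, and let $A'=\sum_{m_j<s<n}t_s$. From (2.4), (2.7), and (3.6),

$$\tfrac12R_jv_jA'\le v_j(t_{m_j}+A'),$$

so $A'\le4t_{m_j}/R_j$. Hence, for $j<j'<J$,

$$\tau_{j'}\le\frac{A'}{5R_jv_j}\le\frac{\tau_j}{R_j^2}.\tag{3.7}$$

Moreover, (2.3), (2.5), and (3.6) give $R_j<1+\rho\sqrt{\tau_j}$, and so $R_j<\frac43\rho\sqrt{\tau_j}$. Apply this to the last index with $R_j\ge4$, and apply (3.7) to the earlier ones. The product of all $R_j\ge4$ is then at most $\frac43\rho$. The other factors are below 4, so the claim follows. Consequently

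$$V_n=v_05^J\prod_{j<J}R_j\le\rho\,20^{J+1}V_k .$$

If there is no return, each $P_j$ is a sum of directions that are feasible at every earlier $\alpha^{m_i}$. Lemma 3.5 gives $J+1\le5r+2$.

In general, group the iterates $\alpha^{m_j}$ by which variables equal 0 and which equal C. By Theorem 2.1(a) there are at most $5^l$ groups. The difference of two members of a group is a feasible direction at every member. Lemma 3.5 therefore applies within each group, and each has at most $5r+2$ members. ∎

With Theorem 2.1(b), these bounds give tests for the absence of later jumps.

**Corollary 3.7** *Let q = 2, assume (2.2), and let $N\ge1$. Iteration $k+N$ is not a jump if*

$$V_k\le\frac{\epsilon}{6\rho N^{1/3}}\qquad\text{or}\qquad V_k\le\frac{2\epsilon}{\rho\,20^{(5r+2)5^l}}.$$

*If iterations $k,\dots,k+N-1$ have no return, it suffices that*

$$V_k\le\frac{\epsilon}{6\rho N^{1/4}}\qquad\text{or}\qquad V_k\le\frac{2\epsilon}{\rho\,20^{5r+2}}.$$

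## 4 Examples

We first construct examples for the relaxation method of Southwell (1940), and then turn them into SVR problems. Let H be positive semidefinite with unit diagonal. The method starts at $\xi=0$ and keeps the residual $g=b-H\xi$. Each step selects an index j with the largest $|g_j|$ and adds $g_j$ to $\xi_j$. Let $v_s$ be the value of $\|g\|_\infty$ before step $s=1,2,\dots$

We call (H,b) an *N-step ramp* with *gain* $v_N/v_1$ if:

1. H is positive definite, its off-diagonal entries are nonpositive, and $b\ge0$.
2. In each of the first N steps, the largest residual is positive and is attained at only one index.
3. Step N selects an index not used before, and $v_s\le2v_N$ for all $s\le N$.

By the first condition, residuals stay nonnegative and coordinates never decrease.

**Lemma 4.8** *For every $N\ge1$ there is an N-step ramp with an $N\times N$ matrix and gain at least $\frac56N^{1/4}$.*

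**Proof.** For $i\ne j$ put $H_{ij}=-1/(4\max(i,j))$. Hardy's inequality (Hardy, Littlewood, and Pólya 1952) states that $\sum_m(\xi_1+\dots+\xi_m)^2/m^2\le4\|\xi\|^2$. Extending ξ by zeros, we get

$$\sum_{i,j}\frac{\xi_i\xi_j}{\max(i,j)}=\sum_{m\ge1}\frac{(\xi_1+\dots+\xi_m)^2}{m(m+1)}\le4\|\xi\|^2 .$$

Thus $\xi^TH\xi\ge\sum_i\xi_i^2/(4i)$, and H is positive definite.

Take $b_j=1$ for all j, and update the indices in the order $N,N-1,\dots,1$. Just before index i is updated, all indices $j\le i$ have a common residual $\mu_i$, where

$$\mu_N=1,\qquad\mu_{i-1}=\Big(1+\frac1{4i}\Big)\mu_i .$$

An index $m>i$ then has residual $\frac1{4m}\sum_{i<j<m}\mu_j\le\mu_i/4$. So this order obeys the selection rule, and the $v_s$ increase. The gain is

$$\mu_1\ge\prod_{i=2}^N\Big(1+\frac1i\Big)^{1/4}=\Big(\frac{N+1}2\Big)^{1/4}>\frac56N^{1/4}.$$

To remove the ties, take $b_j=1+j\zeta$ with a small $\zeta>0$. Differences between the residuals of unused indices stay constant, so the largest unused index is selected. The other inequalities are strict and persist. ∎

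The second example rests on a simple observation. Suppose that two coordinates have equal residuals and that their entry in H is close to −1. A step on one nearly doubles the residual of the other. The method then alternates between them for a long time, and this can slowly raise the residuals of two further coordinates.

**Lemma 4.9** *For every $J\ge2$ there is a ramp with a $2J\times2J$ matrix and gain at least $2^J/6$.*

**Proof.** Form J groups of two coordinates $(\xi_j,\xi_j')$. Choose transcendental numbers $\eta_j>0$ with $\eta_{j+1}=16J^2\eta_j$ and $\eta_J\le1/(2J)$. The off-diagonal entry of H within group j is $-(1-\eta_j)$. All entries between groups j and $j+1$ are $-J\eta_j$. The remaining off-diagonal entries are zero. With $u_j=\sqrt{\eta_j}\,(\xi_j+\xi_j')$, the quadratic form of H is

$$\sum_j\Big(1-\frac{\eta_j}2\Big)(\xi_j-\xi_j')^2+\frac12\Big(\sum_ju_j^2-\sum_{j<J}u_ju_{j+1}\Big),$$

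which is positive definite. Let b be 1 on group 1 and 0 elsewhere.

We show by induction that the run reaches the following state for each j. Group j and all later groups are unused. Both residuals of group j equal some $\mu_j>0$, those of earlier groups are smaller, and those of later groups are zero. This holds initially with $\mu_1=1$.

Let $j<J$, and write $\mu=\mu_j$ and $\eta=\eta_j$. Break the tie in favor of $\xi_j$, and consider alternating steps within group j. After $i\ge1$ such steps, one residual of the group is zero and the other is

$$\lambda=\mu(2-\eta)(1-\eta)^{i-1}.$$

A step of size t lowers the sum of the two residuals by $\eta t$ and raises each residual of group $j+1$ by $J\eta t$. So the common residual of group $j+1$ is $\nu=J(2\mu-\lambda)$.

Put $\bar\mu=2\mu J/(J+1)\ge4\mu/3$. If $\lambda>\bar\mu$ then $\nu<\bar\mu$, and if $\lambda<\bar\mu$ then $\nu>\bar\mu$. Equality is impossible because η is transcendental. Since λ tends to zero, it eventually falls below $\bar\mu$. Up to and including that moment, $\nu\le\bar\mu+2J\eta\mu\le3\mu$.

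The residuals of group $j-1$ rise by $\nu/(16J^2)\le3\mu/64$, and those of older groups do not change. They all stay below $4\mu/3$. Hence the selection rule does alternate within group j until $\lambda<\bar\mu$. The state is then the required one for $j+1$, with $\mu_{j+1}=\nu>\bar\mu$.

Let step N be the first step in group J. Every earlier selected residual is at most $2\mu_{J-1}<\frac32\mu_J$. The gain is

$$\mu_J>\Big(\frac{2J}{J+1}\Big)^{J-1}>\frac{2^{J-1}}e>\frac{2^J}6 .$$

The only ties occur at the first step in each group. Adding a small $\zeta>0$ to the entry of b for each $\xi_j$ breaks them as above and preserves the finitely many strict inequalities. ∎

**Theorem 4.10** *Let q be even, $\rho\ge20$, and $\epsilon>0$. Suppose there is an N-step ramp with an $L\times L$ matrix and gain Γ. Then there is an SVR problem with $l=q(L+1)$ data, positive definite Q, and distance ratio at most ρ, with the following property. For every sufficiently large C, the base approach with size q has*

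$$V_1=\frac{40\epsilon}{\rho\Gamma},\qquad V_{N+1}=10\epsilon,$$

*no variable decreases in iterations $1,\dots,N$, and iteration $N+1$ is a jump. The kernel can be linear or RBF.*

**Proof.** Put $K=\rho/2\ge10$. Scaling z, ε, α, and C together, we may take $\epsilon=K/10$. Scale b so that $v_N=1$, and let $\xi_*$ be the coordinate selected in step N. Add one coordinate $\xi_0$, and define on the nonnegative orthant

$$F=\tfrac12\xi^TH\xi-b^T\xi+\tfrac12\big(K\xi_0+\xi_*-\tfrac14\big)^2,$$

where the first two terms involve only the old coordinates. Now write $g=-\nabla F$. Start from zero and repeatedly minimize along the steepest feasible coordinate direction.

- Initially $g_0=K/4$, and the other entries of g are at most 9/4. So step 0 sets $\xi_0=1/(4K)$, which makes the last term of F zero.
- Steps $1,\dots,N$ select the same coordinates as the ramp. Step N has residual 1 and curvature 2, so it sets $\xi_*=1/2$.
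- Now $g_0=-K/2$, and the other entries lie in $[0,3/2]$. Step $N+1$ lowers $\xi_0$ to its bound 0, where $g_0=-K/4$.

Take the sum of q/2 copies of F in separate variables. Up to a constant, write it as $\frac12\xi^TB\xi-\hat b^T\xi$, and put $g=\hat b-B\xi$. The matrix B is positive definite. Choose vectors $p_j$ with Gram matrix B, and orthonormal vectors $o_j$ orthogonal to all of them. For each coordinate j create two data,

$$x_{j\pm}=(o_j\pm p_j)/\sqrt2,\qquad z_{j\pm}=\mp(\hat b_j+\epsilon).$$

These inputs are linearly independent. Since $1\le\|p_j\|\le K$, their distances lie between 1 and $\sqrt{2K^2+1}<\rho$. For the linear kernel,

$$Q_{i+,j+}=Q_{i-,j-},\qquad Q_{i+,j-}=Q_{i-,j+},\qquad Q_{i+,j+}-Q_{i+,j-}=B_{ij}.\tag{4.1}$$

Problem (1.1) is therefore invariant under the simultaneous exchanges $\alpha_{j+}\leftrightarrow\alpha^*_{j-}$ and $\alpha^*_{j+}\leftrightarrow\alpha_{j-}$.

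Take C larger than every coordinate in the finite run above. Consider points with $\alpha_{j+}=\alpha^*_{j-}=\xi_j<C$ and $\alpha^*_{j+}=\alpha_{j-}=0$. At such a point $f=\xi^TB\xi-2\hat b^T\xi$, and by (2.1) the candidates are as follows.

| Up candidate | Its h | Low candidate | Its h | Condition |
|---|---|---|---|---|
| $\alpha_{j+}$ | $g_j$ | $\alpha^*_{j-}$ | $-g_j$ | always |
| $\alpha^*_{j-}$ | $-g_j$ | $\alpha_{j+}$ | $g_j$ | $\xi_j>0$ |
| $\alpha_{j-}$ | $-g_j-2\epsilon$ | $\alpha^*_{j+}$ | $g_j+2\epsilon$ | always |

In each of iterations $0,\dots,N+1$, the working set thus consists of $\alpha_{j+}$ and $\alpha^*_{j-}$ for the q/2 copies j of the coordinate selected above. The sub-problem is strictly convex and invariant under the exchanges, so its solution again has the stated form. By induction, the base approach reproduces the run of F in every copy.

In particular $V_1=2/\Gamma=40\epsilon/(\rho\Gamma)$ and $V_{N+1}=K=10\epsilon$. After iteration $N+1$, let j be a copy of coordinate 0. The two variables in the last row of the table are partners of selected variables, and their values of h differ by $2(K/4-2\epsilon)>0$. So this iteration is a jump.

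For the RBF kernel $\exp(-\|x-x'\|^2/2)$, use the inputs $\sqrt{\tau/2}\,(o_j\pm p_j)$, where the $p_j$ now have a Gram matrix P to be chosen. Then

$$\frac{Q_{i+,j+}-Q_{i+,j-}}\tau=\frac2\tau\sinh\Big(\frac{\tau P_{ij}}2\Big)\exp\Big(-\frac\tau4\big(P_{ii}+P_{jj}+\|o_i-o_j\|^2\big)\Big).$$

The right side is smooth in (τ,P) and equals $P_{ij}$ at $\tau=0$. By the implicit function theorem, for small $\tau>0$ there is a positive definite P near B for which it equals $B_{ij}$ for all i,j. So $Q/\tau$ satisfies (4.1), and multiplying z and ε by τ gives the same iterates.

The inputs are distinct, so Q is positive definite. As $\tau\to0$, the distance ratio tends to that of the linear example, which is below ρ. Other kernel widths follow by scaling the inputs. ∎

Inserting the two ramps gives the lower bounds.

**Corollary 4.11** *Let q be even, $\rho\ge20$, and $\epsilon>0$. With the linear or the RBF kernel, distance ratio at most ρ, and large C, the following problems exist.*

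*(a) For every $N\ge1$, a problem with $l=q(N+1)$ in which $V_1\le48\epsilon/(\rho N^{1/4})$ and iteration $N+1$ is a jump.*

*(b) For every $J\ge2$, a problem with $l=r=q(2J+1)$ in which $V_1\le240\epsilon/(\rho2^J)$ and a later iteration is a jump.*

For q = 2, the iterations from 1 up to the one before the jump have no return. So in the second part of Corollary 3.7, the first condition is sharp up to an absolute constant, and the second is sharp up to the base of the exponential.

For Southwell's method there are no bounds on the variables, and the condition on returns disappears.

**Corollary 4.12** *Let H be positive semidefinite with unit diagonal and rank r, and let b be arbitrary. Over any $N\ge1$ consecutive steps of Southwell's method, $\|g\|_\infty$ grows by a factor of at most*

$$\min\{12N^{1/4},\,20^{5r+2}\}.$$

*The worst case for given N is $\Theta(N^{1/4})$, and the worst case for given r is $2^{\Theta(r)}$.*

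**Proof.** Put $f=\frac12\xi^TH\xi-b^T\xi$, $w=H^{1/2}\xi$, and $t_s=V_s=\|g\|_\infty$. Then (2.3)–(2.5) and (2.7) hold with $\rho=1$. Inequality (2.6) holds for every direction, with $\|P\|_1$ in place of $\frac12\|P\|_1$, and each step now has $\ell_1$-length $t_s$. The proofs in Section 3 for runs with no return apply with this replacement. The lower bounds are Lemmas 4.8 and 4.9, with one uncoupled coordinate added when r is odd. ∎

## 5 Conclusions and Discussions

For two-variable working sets and distinct data, the 2ε test of Liao, Lin, and Lin can be made permanent, with a threshold that is still proportional to ε and independent of C. The price is a factor at least exponential in l, even for the RBF kernel and a fixed distance ratio. If protection is needed for only N iterations without returns, the price is of order exactly $\rho N^{1/4}$ for $\rho\ge20$.

These are worst-case statements, and they do not conflict with the rarity of jumps in the experiments of that paper. The exponential example needs exponentially many iterations, as Theorem 3.3 forces. Growth by a power of N, however, does not need ill-conditioning. Replacing 4 by 8 in Lemma 4.8 gives a matrix with eigenvalues in $[1/2,9/8]$ and gain of order $N^{1/8}$.

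We have not closed the gaps for runs with returns. There our bounds leave the exponent of N between 1/4 and 1/3, and the dependence on l between singly and doubly exponential. We have not determined the best base of the exponential in r, and our upper bounds do not cover q > 2.
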